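# SUPERHARMONIC PRIORS AND HIGHER MOMENTS OF THE ERROR IN ESTIMATING A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how far Stein's minimax theorem for formal Bayes estimates remains true when large errors are penalized more heavily than by their square. Let $X$ be normally distributed in $\mathbb R^p$, $p\ge3$, with mean $\xi$ and covariance matrix $I$. Let $f$ be the marginal density of $X$ under a nonzero, possibly infinite, prior measure. We assume that $f$ is everywhere finite. The formal Bayes estimate, by which we always mean the posterior mean, is $\hat\xi=X+\nabla\log f(X)$.

Stein (1974, 1981) proved that $\hat\xi$ is minimax for the loss $\|\hat\xi-\xi\|^2$ when $\sqrt f$ is superharmonic. This includes every superharmonic $f$, and hence every superharmonic prior density. We prove the following for the loss $\|\hat\xi-\xi\|^q$.

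**(A)** If $p\ge3$ and $f$ is superharmonic, then $\hat\xi$ is minimax simultaneously for all $2\le q\le4$.

**(B)** If $p\ge8$ and $f^\beta$ is superharmonic, where $\frac12\le\beta\le1$, then $\hat\xi$ is minimax simultaneously for all $2\le q\le4\beta$.

**(C)** For every $p\ge3$, $\frac12\le\beta\le1$ and $q>4\beta$, there is a prior for which $f^\beta$ is superharmonic and $\hat\xi$ is not minimax. When $\beta=1$ its density can be taken superharmonic.

Thus, in every dimension $p\ge 3$, four is the largest power for which superharmonicity of the prior guarantees minimaxity. For $p\ge8$, Stein's theorem for formal Bayes estimates is the endpoint $\beta=\frac12$ of the exact boundary $q=4\beta$. Whether (B) holds for $3\le p\le7$ and $\frac12<\beta<1$ is not settled here.

Under squared error, Stein's criterion has been used to construct many minimax estimates, for example by George (1986), Fourdrinier, Strawderman and Wells (1998), and Bhagwat, Strawderman and George (2026). Brown (1966) showed that $X$ is inadmissible for a wide class of losses. Explicit improvements for concave functions of squared error were given by Brandwein and Strawderman (1980) and by Kubokawa, Marchand and Strawderman (2015).

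The closest earlier work known to me is that of Berger (1978). He developed an approach to polynomial losses and obtained minimax estimates of the form $(1-b/(d+\|X\|^2))X$ for $q=4$. Fourdrinier, Ouassou and Strawderman (2008) treated a different quartic loss, the sum of the fourth powers of the coordinate errors. In the other direction, Brown and Hwang (1989) showed that no estimate improves on $X$ for all nondecreasing functions of $\|\hat\xi-\xi\|$ at once. Statements (A) and (B) require no symmetry of the prior, and the estimate is not adjusted to the loss.

Section 2 combines Stein's integration by parts with an identity of Rellich to give an exact formula for the fourth moment of the error. Statements (A), (B) and (C) are proved in Sections 3, 4 and 5, the first two for a class of estimates wider than the formal Bayes estimates. Some special cases are collected in Section 6. Numbering begins afresh in each section, so that (2.3) means formula (3) of Section 2.

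## 2. Basic Formulas

Two families of random variables with expectation zero are obtained in Lemma 1. The first is enough for squared error. With the second, we obtain in Theorem 1 a formula for the fourth moment.

For an estimate $X+g(X)$, with $J$ the Jacobian matrix of $g$ at $X$, we use throughout the notation

$$
z=X-\xi,\qquad y=z+g(X),\qquad r=\|z\|,\qquad Y=\|y\|,
$$

$$
s=r^2,\qquad t=z\cdot g(X),\qquad G=\|g(X)\|^2,\qquad D=-\nabla\cdot g(X)=-\operatorname{tr}J .
$$

Thus $y$ is the error vector and $Y^2=s+2t+G$. Expectations are taken at a fixed but arbitrary $\xi$. For $q\ge2$ the minimax risk is

$$
\mu_q=Er^q=2^{q/2}\,\Gamma\!\left(\tfrac{p+q}2\right)\big/\,\Gamma\!\left(\tfrac p2\right).
$$

Indeed this is the constant risk of $X$, and the Bayes risk for the prior $N(0,\tau^2I)$ is $(\tau^2/(1+\tau^2))^{q/2}\mu_q$.

We use Lemma 2 of Section 2 of Stein (1974) in the following form. If the vector field $U$ is weakly differentiable, and $(1+r)\|U(z)\|$ and the first derivatives of $U$ at $z$ are integrable, then

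$$
E\,z\cdot U(z)=E\,\nabla\cdot U(z). \tag{1}
$$

**Lemma 1:** Let $p\ge 3$, and let $g$ be bounded and Lipschitz with $J$ symmetric almost everywhere. Let $a$ be continuously differentiable on $(0,\infty)$, with $|a(s)|+|sa'(s)|$ bounded by a polynomial. Then, with $a$ and $a'$ evaluated at $s$,

$$
E\big[(a-2a')\,t+aD\big]=0, \tag{2}
$$

$$
E\big[(a-2a')(sG-2t^2)-a\{(p-2)G+2tD\}\big]=0. \tag{3}
$$

**Proof:** Formula (2) is (1) with $U=a(s)g$. For (3) take $U=a(s)(Gz-2tg)$. Since $J$ is symmetric,

$$
\nabla\cdot(Gz)=pG+2z\cdot Jg,\qquad \nabla\cdot(tg)=-tD+G+z\cdot Jg .
$$

Therefore

$$
\nabla\cdot(Gz-2tg)=(p-2)G+2tD, \tag{4}
$$

while $z\cdot(Gz-2tg)=sG-2t^2$. In both cases $U$ is bounded near the origin, with derivatives of order at most $1/r$ there, and $U$ and its derivatives grow at most polynomially at infinity. So (1) applies. ∎

The divergence formula (4) is the one that underlies the identities of Rellich (1940) and Pohozaev (1965).

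Let $T$ have the $\chi^2_2$ distribution, and for $\alpha>-1$ and fixed $s$ put

$$
a_\alpha(s)=E(s+T)^\alpha=\tfrac12\int_s^\infty u^\alpha e^{-(u-s)/2}\,du .
$$

Then $a_\alpha-2a_\alpha'=s^\alpha$, and (2) becomes

$$
E\big[s^\alpha t+a_\alpha(s)D\big]=0. \tag{5}
$$

The case $\alpha=0$ gives Stein's formula

$$
EY^2=p+E(G-2D). \tag{6}
$$

**Theorem 1:** If $g$ satisfies the conditions of Lemma 1, then

$$
EY^4=p(p+2)-E\big[(2p+4-G)\,G+4(s+t+2)(D-G)\big]. \tag{7}
$$

**Proof:** We have $Es^2=p(p+2)$ and

$$
Y^4-s^2=4st+2sG+4t^2+4tG+G^2 .
$$

By (5) with $\alpha=1$, and by (3) with $a=2$,

$$
E[4st]=-E[4(s+2)D],\qquad E[4t^2]=E[2sG-2(p-2)G-4tD].
$$

Substitution gives (7). ∎

## 3. Formal Bayes Estimates

Besides the differential inequality, we shall need the fact that a posterior mean is a monotone function of the observation. These two properties are isolated in Definition 1 and verified in Lemma 1. Theorem 1 then yields statement (A).

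**Definition 1:** For $\beta>0$, let $\mathcal G_\beta$ be the class of Lipschitz functions $g:\mathbb R^p\to\mathbb R^p$ such that, almost everywhere, $I+J$ is symmetric and positive semidefinite and

$$
\nabla\cdot g+\beta\|g\|^2\le0 .
$$

These classes decrease as $\beta$ increases. Since $\operatorname{tr}(I+J)=p-D$, every $g\in\mathcal G_\beta$ satisfies

$$
\beta G\le D\le p . \tag{1}
$$

In particular $g$ is bounded, so the results of Section 2 apply to it.

**Lemma 1:** If $f$ is an everywhere finite marginal density and $f^\beta$ is superharmonic, then $\nabla\log f\in\mathcal G_\beta$.

**Proof:** The function $f$ is positive and smooth. Put $g=\nabla\log f$. Differentiation under the integral sign gives the familiar fact that $I+J$ is the posterior covariance matrix of $\xi$. Also

$$
\nabla^2f^\beta=\beta f^\beta\,(\nabla\cdot g+\beta\|g\|^2).
$$

Finally, $I+J$ is positive semidefinite with trace at most $p$, so $g$ is Lipschitz. ∎

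**Theorem 1:** Let $p\ge3$ and $g\in\mathcal G_1$. Then, for all $\xi$ and all $2\le q\le4$,

$$
E\|X+g(X)-\xi\|^q\le\mu_q ,
$$

with strict inequality unless $g$ vanishes identically. For $q=4$ we have, more precisely,

$$
\mu_4-EY^4\ \ge\ 4(\mu_2-EY^2)+p\,EG . \tag{2}
$$

**Proof:** For $q=2$ use (2.6). For $q=4$, observe that $s+t=\|z+g/2\|^2-G/4\ge-G/4$. With (1) this gives

$$
-4(s+t)(D-G)\le G(p-G). \tag{3}
$$

Hence, by (2.7),

$$
\mu_4-EY^4\ge E\big[(p+4)G+8(D-G)\big],
$$

and the right side equals that of (2) by (2.6).

Now let $q=2m$, where $m=1+\kappa$ and $0<\kappa<1$. Put

$$
\sigma=s+1,\qquad w=\kappa\sigma^{\kappa-1},\qquad \Lambda=\frac{15+\kappa}8,\qquad K=\Lambda(1-\kappa)\sigma^\kappa+2ws-ms^\kappa .
$$

By concavity $s^\kappa\le(1-\kappa)\sigma^\kappa+ws$. Since $m\le\Lambda\le2$, it follows that $K\ge0$. We first show that

$$
Y^{2m}-s^m\le ms^\kappa(2t+G)+w(2t+G)^2+KG . \tag{4}
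$$

For $u\ge0$ define

$$
\vartheta(u)=u^{2m}-s^m-ms^\kappa(u^2-s)-w(u^2-s)^2 .
$$

Then $\vartheta(r)=\vartheta'(r)=0$, and

$$
\tfrac12\vartheta''(u)=6(Au^{2\kappa}-wu^2)+2ws-ms^\kappa ,
$$

where

$$
A=\frac{m(2\kappa+1)}6=\Big(1-\frac{1-\kappa}2\Big)\Big(1-\frac{2(1-\kappa)}3\Big)\le e^{-7(1-\kappa)/6}.
$$

The inequality of the arithmetic and geometric means gives

$$
Au^{2\kappa}\le wu^2+(1-\kappa)A^{1/(1-\kappa)}\sigma^\kappa .
$$

Since $6e^{-7/6}<15/8$, we conclude that $\frac12\vartheta''\le K$. Therefore $\vartheta(Y)\le K(Y-r)^2\le KG$, which is (4).

Next we need a lower bound for $a_\kappa$. The function $u\mapsto(s+e^u)^\kappa$ is convex, and $E\log T=\log2-\gamma>0$, where $\gamma$ is Euler's constant. So Jensen's inequality gives

$$
ma_\kappa(s)\ge m\sigma^\kappa\ge2ws . \tag{5}
$$

Apply (2.5) with $\alpha=\kappa$, and (2.3) with $a=2w$, for which $a-2a'=2w+4(1-\kappa)w/\sigma$. We find that $EY^{2m}-\mu_{2m}=E\Psi$, where

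$$
\begin{aligned}
\Psi={}&Y^{2m}-s^m-2m(s^\kappa t+a_\kappa D)\\
&+\Big(2w+\frac{4(1-\kappa)w}{\sigma}\Big)(sG-2t^2)-2w\{(p-2)G+2tD\}.
\end{aligned}
$$

Insert (4), and use $(sG-2t^2)/\sigma\le G$. The remaining terms in $t^2$ cancel, leaving

$$
\begin{aligned}
\Psi\le{}&\big[\Lambda(1-\kappa)\sigma^\kappa+w\{4s+G+4(1-\kappa)-2(p-2)\}-2ma_\kappa\big]G\\
&-(2ma_\kappa+4wt)(D-G).
\end{aligned}
$$

By (5) and (3), the second line is at most $wG(p-G)$. Using (5) once more, together with $ws=\kappa\sigma^\kappa-w$, we obtain

$$
\Psi\le\Big[-\frac{(1-\kappa)^2}8\sigma^\kappa+w(4-4\kappa-p)\Big]G
\le-\frac{33\kappa^2-10\kappa+1}8\,\sigma^{\kappa-1}G .
$$

The last step uses $\sigma\ge1$ and $p\ge3$. The quadratic in $\kappa$ has negative discriminant and so is positive. This completes the proof. ∎

**Corollary 1:** If $p\ge3$ and the marginal density $f$ is everywhere finite and superharmonic, then $X+\nabla\log f(X)$ is minimax for the loss $\|\hat\xi-\xi\|^q$ for every $2\le q\le4$.

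This applies to superharmonic prior densities, since $f$ is an average of translates of the prior density.

The requirement that $I+J$ be positive semidefinite cannot simply be replaced by the integrability conditions that suffice for squared error. The untruncated James–Stein correction $g(x)=-(p-2)x/\|x\|^2$ is a gradient and satisfies $\nabla\cdot g+\|g\|^2=0$ almost everywhere. Yet $EY^4=\infty$ when $p$ is 3 or 4.

## 4. The Case Where a Power of the Marginal Density Is Superharmonic

To reach the exponent $4\beta$ when $\beta<1$, we replace the polynomial field in (2.4) by one built from a complex power of the error vector. Lemma 1 is an inequality in the complex plane, and Lemma 2 is the corresponding integration by parts. Together they give Theorem 1 and statement (B).

Fix $0<\kappa<1$ and $m=1+\kappa$. For $\eta=\rho e^{i\theta}$, with $\rho\ge0$ and $0\le\theta<\pi$, define

$$
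P=\rho^m\,\frac{\sin\kappa\theta}{\sin\theta},\qquad
C=m\operatorname{Re}\eta^\kappa,\qquad
N=\frac{|\eta^m-1|^2}{m|\eta-1|^2},
$$

$$
Q=P-\kappa-m\kappa\operatorname{Re}(\eta-1).
$$

Powers are principal values. At $\theta=0$ and at $\eta=1$ these quantities are defined by continuity.

**Lemma 1:** With $M=\max(C,N)$,

$$
1+P-M\ge0\qquad\text{and}\qquad 4(1+P-M)\ge Q . \tag{1}
$$

**Proof:** By continuity we may assume that $\rho>0$ and $0<\theta<\pi$. Within this proof $E$ refers to a random variable $u$ with the beta density

$$
b(u)=\frac{\sin\pi\kappa}{\pi\kappa}\Big(\frac{1-u}u\Big)^\kappa,\qquad0<u<1 .
$$

Its moments are $Eu^n=(1-\kappa)(2-\kappa)\cdots(n-\kappa)/(n+1)!$. In particular $E(1-u)=m/2$ and $Eu(1-u)=(1-\kappa^2)/6$. Put

$$
\zeta=\eta-1,\qquad \omega_u=\frac{\zeta}{1+u\zeta},\qquad d=(1-u)\omega_u .
$$

Comparison of power series, followed by analytic continuation, shows that

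$$
\eta^\kappa=1+\kappa E\omega_u .
$$

Now $1+d=\eta/(1+u\zeta)$ and $\operatorname{Im}\omega_u=\operatorname{Im}\eta/|1+u\zeta|^2$. It follows that

$$
\frac{\eta^m-1}{\eta-1}=m+\kappa Ed,\qquad
P=\rho^2\,\frac{\operatorname{Im}\eta^\kappa}{\operatorname{Im}\eta}=\kappa E|1+d|^2 . \tag{2}
$$

We first prove (1) with $N$ in place of $M$. From (2), and since $\kappa/m\le\frac12$,

$$
1+P-N=\kappa E|d|^2-\frac{\kappa^2}m|Ed|^2\ge\frac\kappa2E|d|^2 . \tag{3}
$$

Also

$$
Q=\kappa E|d|^2+2\kappa\operatorname{Re}E\big[(1-u)(\omega_u-\zeta)\big].
$$

We have $\omega_u-\zeta=-\int_0^u\omega_v^2\,dv$, and $b$ is decreasing. Therefore

$$
\big|E[(1-u)(\omega_u-\zeta)]\big|\le\int_0^1|\omega_v|^2\int_v^1(1-u)b(u)\,du\,dv\le\tfrac12E|d|^2 .
$$

So $Q\le2\kappa E|d|^2$, and (3) gives both inequalities.

Next we prove (1) with $C$ in place of $M$. Put $\nu=1-\cos\theta$. The second formula in (2), at $\rho=1$, gives

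$$
\frac{\sin\kappa\theta}{\sin\theta}=\kappa E\frac1{1-2u(1-u)\nu}\ge\kappa+\frac{\kappa(1-\kappa^2)}3\nu .
$$

Also $1-\cos\kappa\theta\ge\kappa^2\nu$, because $\sin(\kappa\theta/2)\ge\kappa\sin(\theta/2)$. Hence

$$
1+P-C\ge\big[1+\kappa\rho^m-m\rho^\kappa\big]
$$

and

$$
\begin{aligned}
4(1+P-C)-Q\ge{}&\big[4-\kappa^2+3\kappa\rho^m+m\kappa\rho-4m\rho^\kappa\big]\\
&+m\kappa\nu\big[(1-\kappa)\rho^m+4\kappa\rho^\kappa-\rho\big].
\end{aligned}
$$

All three brackets are nonnegative by the inequality of the arithmetic and geometric means. In the first, the weights $1,\kappa$ have sum $m$ and the mean exponent of $\rho$ is $\kappa$. In the second, the weights $4-\kappa^2,\,3\kappa,\,m\kappa$ have sum $4m$ and the mean exponent is again $\kappa$. For the third, $(1-\kappa)\rho^m+\kappa\rho^\kappa\ge\rho$. ∎

From now on let $\theta\in[0,\pi]$ be the angle between $z$ and $y$, with $\theta=0$ if $y=0$, and take

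$$
\eta=(Y/r)e^{i\theta}.
$$

Then

$$
s|\eta-1|^2=G,\qquad s\operatorname{Re}(\eta-1)=t . \tag{4}
$$

**Lemma 2:** Let $p\ge3$ and $g\in\mathcal G_\beta$ for some $\beta>0$. Then $\theta<\pi$ almost surely and, with $C_+=\max(C,0)$,

$$
E\big[s^m\operatorname{Re}\eta^m\big]\le E\big[s^\kappa\{(p-D)C_+-(p-2)P\}\big]. \tag{5}
$$

**Proof:** For the moment regard $z$ and $y$ as separate variables in $\mathbb R^p$. Let $n$ be the unit vector along the component of $y$ orthogonal to $z$, and define

$$
W(z,y)=r^\kappa Y^m\Big(\frac zr\cos m\theta+n\sin m\theta\Big).
$$

Then $z\cdot W=s^m\operatorname{Re}\eta^m=r^mY^m\cos m\theta$, which is continuous on $\mathbb R^{2p}$.

To differentiate in $z$, use polar coordinates with axis $y$. The unit vector in the direction of increasing $\theta$ is $-n$, so

$$
\begin{aligned}
\nabla_z\cdot W&=r^{\kappa-1}Y^m\big[(p-1+\kappa)\cos m\theta-m\cos m\theta-(p-2)\cot\theta\sin m\theta\big]\\
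&=-(p-2)s^\kappa P .
\end{aligned} \tag{6}
$$

To differentiate in $y$, identify the plane spanned by $z/r$ and $n$ with the complex plane. In that plane $W$ is $r^\kappa$ times the $m$th power of $y$, so the symmetric part of its Jacobian matrix there is $m(rY)^\kappa\cos\kappa\theta=s^\kappa C$ times the identity. On the orthogonal complement the Jacobian matrix is $(rY)^\kappa\sin m\theta/\sin\theta$ times the identity. Now

$$
m\sin\theta\cos\kappa\theta-\sin m\theta\ge0,
$$

since the left side vanishes at $0$ and has derivative $(1-\kappa^2)\sin\theta\sin\kappa\theta$. Consequently, in the order of symmetric matrices,

$$
\tfrac12\big(\partial_yW+(\partial_yW)'\big)\le s^\kappa C_+\,I . \tag{7}
$$

The function $s^\kappa C_+=m(rY)^\kappa(\cos\kappa\theta)_+$ is continuous on $\mathbb R^{2p}$.

The field $W$ is not everywhere smooth, so we regularize it. It is locally bounded. It is smooth outside the closed set where $z=0$ or $y$ is a nonpositive multiple of $z$, and this set has dimension $p+1\le2p-2$. Its first derivatives are bounded by a constant times $(r^{\kappa-1}Y^m+r^\kappa Y^\kappa)/\sin\theta$, which is locally integrable. Hence $W$ is weakly differentiable on $\mathbb R^{2p}$, and its weak derivatives satisfy (6) and (7).

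Let a subscript $\varepsilon$ denote convolution with a smooth probability density supported in the ball of radius $\varepsilon$ in $\mathbb R^{2p}$. Apply (2.1) to

$$
U(z)=W_\varepsilon\big(z,\;z+g(\xi+z)\big).
$$

Since $I+J$ is symmetric and positive semidefinite with trace $p-D$, formulas (6) and (7) give

$$
(p-2)\,E(s^\kappa P)_\varepsilon\le E\big[(p-D)(s^\kappa C_+)_\varepsilon\big]-E\,z\cdot W_\varepsilon .
$$

The difference $z\cdot W_\varepsilon-(z\cdot W)_\varepsilon$ is bounded by $\varepsilon$ times a polynomial in $r$ and $Y$. So, as $\varepsilon\to0$, the right side converges by dominated convergence to

$$
E\big[(p-D)s^\kappa C_+-s^m\operatorname{Re}\eta^m\big]<\infty .
$$

Put $P=+\infty$ when $\theta=\pi$. Then $s^\kappa P$ is nonnegative and lower semicontinuous on $\{z\ne0\}$. By Fatou's lemma, the lower limit of the left side is at least $(p-2)Es^\kappa P$. This proves both assertions. ∎

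**Theorem 1:** Let $p\ge8$, $\frac12\le\beta\le1$ and $g\in\mathcal G_\beta$. Then, for all $\xi$ and all $2\le q\le4\beta$,

$$
E\|X+g(X)-\xi\|^q\le\mu_q-q(q-2)\,E\big[(s+2)^{q/2-2}D\big]\le\mu_q . \tag{8}
$$

**Proof:** The case $q=2$ follows from (2.6). If $q=4$ then $\beta=1$, and the right side of (3.2) is $E[8D+(p-4)G]\ge8ED$.

Otherwise write $q=2m$, with $m=1+\kappa$ and $0<\kappa<1$. We have $Es^m=(p+2\kappa)Es^\kappa$ and, by (4),

$$
Y^{2m}-s^m=s^m\big(|\eta^m-1|^2+2\operatorname{Re}\eta^m-2\big)=ms^\kappa GN+2s^m\operatorname{Re}\eta^m-2s^m .
$$

Since $mG\le2\beta G\le2D$, Lemma 2 gives

$$
EY^{2m}-\mu_{2m}\le2E\,s^\kappa\big[DN+(p-D)C_+-(p-2)P-p-2\kappa\big].
$$

Now $0\le D\le p$, and both $N$ and $C_+$ are at most $M$. By Lemma 1 and the assumption $p\ge8$, the expression in brackets is therefore at most

$$
-p(1+P-M)+2(P-\kappa)\le-2Q+2(P-\kappa)=2m\kappa\operatorname{Re}(\eta-1).
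$$

Using (4), and then (2.5) with $\alpha=\kappa-1$, we obtain

$$
EY^{2m}-\mu_{2m}\le4m\kappa\,E[s^{\kappa-1}t]=-4m\kappa\,E[a_{\kappa-1}(s)D].
$$

Finally $4m\kappa=q(q-2)$, and $a_{\kappa-1}(s)\ge(s+2)^{\kappa-1}$ by Jensen's inequality. ∎

With Lemma 3.1 this gives statement (B).

**Corollary 1:** Let $p\ge8$ and $\frac12\le\beta\le1$. If the marginal density $f$ is everywhere finite and $f^\beta$ is superharmonic, then $X+\nabla\log f(X)$ is minimax for the loss $\|\hat\xi-\xi\|^q$ for every $2\le q\le4\beta$.

## 5. The Exponent Cannot Be Increased

Statement (C) is proved by perturbing the uniform prior. Over a large ball the perturbation is, to first order, a harmonic polynomial of high degree. The first-order change in the risk at the origin vanishes, and the second-order change is positive when $q>4\beta$.

**Theorem 1:** Let $p\ge3$, $\frac12\le\beta\le1$ and $q>4\beta$. There is a smooth prior density $\pi$, bounded away from $0$ and $\infty$, such that $f^\beta$ is superharmonic and, at $\xi=0$,

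$$
E\|X+\nabla\log f(X)-\xi\|^q>\mu_q .
$$

If $\beta=1$, then $\pi$ can be taken superharmonic.

**Proof:** Write $q=2m$ and $\kappa=m-1>0$. If $\beta=1$ put $\beta'=1$. Otherwise choose $\beta'$ with $\beta<\beta'<m/2$. Put $c=(1-\beta')/2$. Let $H$ be a nonzero homogeneous harmonic polynomial of degree $k\ge1$, where $k$ will be chosen at the end.

There is a smooth superharmonic function $h$, bounded and with bounded gradient, that equals $H$ on the unit ball. To construct it, multiply $H$ by a smooth function equal to 1 for $\|\xi\|\le2$ and to 0 for $\|\xi\|\ge3$. Take a smooth nonnegative radial density supported in $1\le\|\xi\|\le4$ and positive on $2\le\|\xi\|\le3$. Its Newtonian potential is constant on the unit ball. Subtract that constant, and add a sufficiently large multiple of the result to the truncated polynomial.

For large $R$ put $h_R(\xi)=R^kh(\xi/R)$ and $\varepsilon=R^{-k-1}$, so that $\sup|\varepsilon h_R|=O(1/R)$. With $Z$ standard normal, define

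$$
\pi(\xi)=1+\varepsilon Eh_R(\xi+Z)+c\,\varepsilon^2E\big[h_R(\xi+Z)h_R(\xi-Z)\big].
$$

This density is smooth and tends uniformly to 1 as $R\to\infty$. It is superharmonic when $c=0$. If $Z'$ is an independent copy of $Z$, then $Z'+Z$ and $Z'-Z$ are independent. Hence the marginal density is

$$
f=1+\varepsilon v+c\,\varepsilon^2v^2,\qquad v(x)=Eh_R(x+\sqrt2Z). \tag{1}
$$

The function $v$ is superharmonic and $\varepsilon v\to0$ uniformly. So, for large $R$,

$$
\nabla^2f\le(1-\beta')\varepsilon^2\|\nabla v\|^2\le(1-\beta)\frac{(1+2c\varepsilon v)^2}{f}\,\varepsilon^2\|\nabla v\|^2=(1-\beta)\frac{\|\nabla f\|^2}f .
$$

This says that $f^\beta$ is superharmonic.

It remains to compute the risk at $\xi=0$, where $X=z$. The function $h_R-H$ vanishes on the ball of radius $R$. Outside that ball, it and its gradient are bounded by a fixed multiple of $\|\xi\|^k$. Moreover $EH(x+\sqrt2Z)=H(x)$. Thus every moment of $v(z)-H(z)$ and of $\nabla v(z)-\nabla H(z)$ tends to zero faster than any power of $\varepsilon$. By (1),

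$$
g=\nabla\log f=\varepsilon\nabla H-\beta'\varepsilon^2H\nabla H+O(\varepsilon^3)
$$

in $L^j$ for every finite $j$.

Since $q>2$, the function $\|y\|^q$ has locally Hölder continuous second derivatives, with constants of polynomial growth. Taylor's formula therefore gives

$$
EY^{2m}-\mu_{2m}=E\big[2ms^\kappa t+ms^\kappa G+2m\kappa s^{\kappa-1}t^2\big]+o(\varepsilon^2).
$$

Now $z\cdot\nabla H=kH$, and $H$ has mean zero on every sphere about the origin. The term of order $\varepsilon$ vanishes, and

$$
\lim_{R\to\infty}\frac{EY^{2m}-\mu_{2m}}{\varepsilon^2}
=mE\big[-2\beta'k\,s^\kappa H^2+s^\kappa\|\nabla H\|^2+2\kappa k^2s^{\kappa-1}H^2\big]. \tag{2}
$$

The spherical mean of $H^2$ is a positive multiple of $s^k$, so

$$
Es^\kappa H^2=(p+2k+2\kappa-2)\,Es^{\kappa-1}H^2 .
$$

Since $\nabla^2(H^2)=2\|\nabla H\|^2$, the spherical mean of $s\|\nabla H\|^2$ is $k(2k+p-2)$ times that of $H^2$. The limit (2) is consequently

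$$
mk\,E[s^{\kappa-1}H^2]\,\big\{2k(m-2\beta')+p-2-2\beta'(p+2\kappa-2)\big\}.
$$

Because $m>2\beta'$, this is positive for large $k$. Fix such a $k$, and then take $R$ large. ∎

## 6. Some Special Cases

We apply the results to three familiar families of estimates. The ranges of $q$ given here are sufficient. Theorem 5.1 concerns the whole class of priors, and does not show that these ranges are best possible for an individual estimate.

First let $p\ge3$ and

$$
\pi(\xi)=\int\|\xi-x\|^{2-p}\,d\lambda(x),
$$

with $\lambda$ a nonzero finite measure. Stein (1974, Section 3) observed, using Brown (1971), that the resulting formal Bayes estimates are admissible and minimax for squared error. When $\lambda$ has several atoms they are multiple shrinkage estimates in the sense of George (1986). By Corollary 3.1, each of them is minimax for all $2\le q\le4$, wherever the mass of $\lambda$ is placed.

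Next consider the positive-part form of the estimate of James and Stein (1961),

$$
\hat\xi=\Big(1-\frac c{\|X\|^2}\Big)_+X,\qquad c>0 .
$$

Here $g$ is Lipschitz. Where $\|x\|^2<c$,

$$
I+J=0,\qquad \nabla\cdot g+\beta\|g\|^2=-p+\beta\|x\|^2 .
$$

Where $\|x\|^2>c$, the matrix $I+J$ is symmetric with characteristic roots $1\pm c/\|x\|^2$, and

$$
\nabla\cdot g+\beta\|g\|^2=\frac{c\,\{\beta c-(p-2)\}}{\|x\|^2}.
$$

Thus $g\in\mathcal G_\beta$ with $\beta=(p-2)/c$. For $p\ge3$ and $c\le p-2$, the estimate is minimax for all $2\le q\le4$. For $p\ge8$ and $p-2\le c\le2(p-2)$, it is minimax for all $2\le q\le4(p-2)/c$.

Finally, the priors of Strawderman (1971) have marginal densities

$$
f(x)\propto\int_0^1u^{c/2-1}e^{-u\|x\|^2/2}\,du,
$$

and are proper when $c>p$. For them $g(x)=-\psi(\|x\|^2)\,x/\|x\|^2$, where $\psi(b)=E[\chi^2_c\mid\chi^2_c\le b]$ increases to $c$. Hence

$$
\nabla\cdot g+\beta\|g\|^2=\frac{\psi\,\{\beta\psi-(p-2)\}}{\|x\|^2}-2\psi'\le0
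$$

for $\beta=(p-2)/c$. Let $p\ge8$ and $2\le q_0<4(p-2)/p$, and take $c=4(p-2)/q_0$. By Corollary 4.1, this proper prior has a posterior mean that is minimax simultaneously for all $2\le q\le q_0$.
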